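# Universal Non-adaptive Sampling for List Restoration in Hidden Markov Random Fields with Tractable Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing which sites of a Hidden Markov Random Field (HMRF) to observe, so as to maximise the expected probability of the *Most Probable Explanation* (MPE), is hard, and the criterion is not submodular. On large noisy fields one must moreover settle for a *list* of candidate maps, and the best sample depends on the size of the list. We show that a single sample can serve all list sizes. Assume that inference is tractable, for instance because the treewidth is bounded. This article gives: i) a randomised polynomial-time algorithm which, for unit costs, bounded sensor alphabets and fixed $\varepsilon>0$, selects $O(K\log K)$ sites that match *every* non-adaptive sample of $K$ sites, for *every* list size, up to an additive $\varepsilon$ in success probability. The comparison holds map by map, on average over the prior, and the bound depends neither on the size of the field nor on the noise. ii) A proof that the factor $\log K$ is necessary unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and that a multiplicative guarantee would yield an approximation of Densest $k$-Subgraph. iii) Examples on which the usual greedy rules need exponentially or unboundedly many more sites.

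## 1 INTRODUCTION

A hidden map is to be restored from a few costly and noisy observations. Peyrard, Sabbadin and Niaz [18] proposed to score a set of observed sites (a *sample*) by the probability that the MPE restoration is correct. They proved that optimising this score is hard, and found that a greedy rule performs well on small grids. They also pointed out that the score is not submodular, so the classical analysis of greedy algorithms does not apply. This leaves the question of whether a provably good sample can be computed, at least when inference itself is easy.

There is a second difficulty. On a large noisy field, exact restoration is very unlikely whichever sites are observed. One may then ask for a list of $M$ maps containing the true one, with $M$ possibly exponential. Each $M$ defines a different optimisation problem, and so does each reweighting of the maps.

We show that a logarithmic increase of the budget solves all these problems at once, up to an additive error (Section 2). For any HMRF there is one sample such that any list restoration procedure using any feasible non-adaptive sample can be imitated from it, with almost the same success probability on almost every map. The sample is computed in polynomial time when inference is tractable. The logarithmic factor cannot be avoided under a standard complexity assumption, even on forests (Section 3). The algorithm is greedy, but it does not maximise average information. It shares information fairly among the possible outcomes, giving priority to those about which little has been learnt recently (Section 4). Maximising the MPE score or the average information greedily can fail badly (Section 5). Earlier work, and the origin of the ideas used, are discussed in Section 6.

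## 2 UNIVERSAL SAMPLING FOR HMRF RESTORATION

### 2.1 Model and inference

**Definition 1 (HMRF)** *The hidden map $X=(X_1,\dots,X_n)$ takes values in a finite product set $\mathcal X$, with law $P(x)\propto\prod_c\psi_c(x_c)$, where the clique functions $\psi_c$ are non-negative. The observations $Y_i$ take finitely many values and satisfy $P(y|x)=\prod_iP(y_i|x_i)$.*

The clique functions and the sensor laws are given as rational tables. A *sample* is a subset $\sigma$ of a given set $W$ of accessible sites, chosen before anything is observed. Its cost is $\gamma(\sigma)=\sum_{i\in\sigma}\gamma_i$, with $\gamma_i\ge0$. Given a budget $K>0$, a sample $\tau$ is *feasible* if $\gamma(\tau)\le K$. Logarithms are natural, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

**Definition 2 (Tractable inference)** *A class of HMRFs has tractable inference if, in time polynomial in the instance size and $1/\delta$, one can:*

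- *draw a map from a law within total variation distance $\delta$ of $P$;*
- *given $x$ and $y_\sigma$ of positive joint probability, compute $P(x|y_\sigma)$ within a factor $e^{\delta}$, with probability at least $1-\delta$.*

Classes of bounded treewidth qualify, by variable elimination [12]. So does any class that is closed under multiplication by non-negative single-site factors and whose partition function has a fully polynomial randomised approximation scheme [10].

### 2.2 List restoration and dominance

An *$M$-decoder* for $\sigma$ is a possibly randomised rule $L$ mapping each output $y_\sigma$ to a set of at most $M$ maps. Its success probability on the map $x$ is $\pi_L(x)=P(x\in L(Y_\sigma)\mid X=x)$.

**Definition 3 (List value)** *$V_M(\sigma)=\max_L\sum_xP(x)\pi_L(x)$, where $L$ ranges over the $M$-decoders for $\sigma$.*

The maximum is attained by listing the $M$ most probable maps. In particular,
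$$V_1(\sigma)=\sum_{y_\sigma}\max_xP(y_\sigma|x)P(x)$$
is the MPE criterion of [18], with the costs treated as a budget rather than as a penalty.

**Definition 4 (Dominance)** *A sample $\sigma$ $\varepsilon$-dominates a sample $\tau$ if, for every $M\ge1$ and every $M$-decoder $L$ for $\tau$, there is an $M$-decoder $L'$ for $\sigma$ such that*
$$\sum_xP(x)\,\big(\pi_L(x)-\pi_{L'}(x)\big)_+\le\varepsilon .\tag{1}$$

Because of the positive part, gains on some maps cannot make up for losses on others. Any superset of $\sigma$ inherits its dominance.

**Proposition 1 (Consequences of dominance)** *If $\sigma$ $\varepsilon$-dominates $\tau$, then $V_M(\sigma)\ge V_M(\tau)-\varepsilon$ for all $M$. More generally, let the prior be any $P'\le cP$, and let listing the true map $x$ earn any reward $r(x)\in[0,1]$. For all $M$, the best expected reward from $\sigma$ is at least that from $\tau$, minus $c\varepsilon$.*

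**Proof:** Take $L$ optimal for $\tau$, and use $P'(x)r(x)\le cP(x)$ in (1). □

### 2.3 Main result

Let $J\ge1$ be a known upper bound on the mutual information $I(X;Y_\tau)$ of every feasible sample. One may always take $J=\max(1,\ln|\mathcal X|)$. With unit costs and at most $l$ outputs per sensor, one may take $J=\max(1,K\ln l)$.

**Theorem 1 (Universal sample)** *There is an absolute constant $C$ such that, for every HMRF, every budget $K$ and every $\varepsilon\in(0,1]$, some sample $\sigma$ of cost*
$$\gamma(\sigma)\le C\,\varepsilon^{-3}\ln(2/\varepsilon)\;K\ln(1+J)$$
*satisfies, for every feasible sample $\tau$:*

*(a) $\sigma$ $\varepsilon$-dominates $\tau$;*

*(b) $P(X|Y_\sigma)\ge\frac{\varepsilon^2}{250}\,P(X|Y_\tau)$ with probability at least $1-\varepsilon$.*

*On a class with tractable inference, such a sample can be computed, with probability at least $1-2^{-n}$, in time polynomial in the input size and $1/\varepsilon$.*

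Part (b) compares the posterior probabilities of the true map on the same outcome. It remains informative when both are exponentially small. The theorem is proved in Section 4. It implies that the budget need not be known in advance either.

**Corollary 1 (One ordering for all budgets)** *Assume tractable inference, unit costs and at most $l$ outputs per sensor, and fix $\varepsilon$. In randomised polynomial time one can order $W$ so that, with high probability, for every integer $K\ge1$, the first $O_\varepsilon(K\ln(2+K\ln l))$ sites $\varepsilon$-dominate every sample of $K$ sites.*

**Proof:** Apply Theorem 1 with budgets $1,2,4,\dots$, up to the first power of two that is at least $|W|$. List the samples one after the other, without repetitions, and append the remaining sites. The size bounds grow at least geometrically, so their sum is at most twice the last one. □

## 3 COMPUTATIONAL LIMITS

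The two reductions below use stars with domains of polynomial size, on which inference is easy. Only the leaves are accessible, and they are observed without noise at unit cost.

### 3.1 The logarithmic factor

We use the following result of Dinur and Steurer [7, Corollary 1.5]: for every $\alpha>0$, it is NP-hard to approximate Set Cover within $(1-\alpha)\ln\nu$ on instances of size $\nu$.

**Proposition 2 (Necessity of $\ln K$)** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomised polynomial-time algorithm solves the following problem. Given a forest of stars with binary leaves, and $K$ such that some sample of at most $K$ sites has $V_1=1$, find a sample of at most $\frac1{56}K\ln K$ sites with $V_1\ge1/10$.*

**Proof:** Replace a Set Cover instance of size $\nu\ge4$ by $\nu$ disjoint copies of it, which preserves approximation ratios. The universe now has size $m\le\nu^2$, and the optimum $\kappa$ satisfies $\lceil\log_2m\rceil\le\nu\le\kappa\le\nu^2$. We may assume $\kappa$ known, by trying all values.

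Build a star whose centre is a uniform pair $(e,a)$, where $e$ is an element and $a$ is a bit. It has $\lceil\log_2m\rceil$ leaves holding the binary digits of $e$. It also has, for each set $S$, a leaf equal to $a\cdot\mathbf 1[e\in S]$. The digits and an optimal cover determine the whole star, and use at most $2\kappa$ leaves. If the observed sets miss an element, then $a$ is invisible when that element is drawn, and the success probability is at most $1-1/(2m)$.

Take $R=10m$ independent stars and $K=2R\kappa$, so that $K\le20\nu^4\le\nu^7$. In a sample of at most $\frac1{56}K\ln K$ sites, at least $R/2$ stars have at most $\frac1{14}\kappa\ln K\le\frac12\kappa\ln\nu$ observed leaves. If none of these stars contains a cover, then
$$V_1\le\big(1-1/(2m)\big)^{R/2}\le e^{-5/2}<1/10 .$$
A solution therefore exhibits a cover of size at most $\frac12\kappa\ln\nu$. □

### 3.2 The additive error

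In Densest $k$-Subgraph, one seeks $k$ vertices of a graph spanning as many edges as possible. The algorithm of [3] has ratio $O(\nu^{1/4+\alpha})$ on $\nu$ vertices, for any $\alpha>0$. The next result shows that a multiplicative form of Theorem 1, with polylogarithmic factors, would improve on it drastically.

**Proposition 3 (Multiplicative guarantees)** *Let $\beta,\rho\ge1$. Suppose that a polynomial-time algorithm returns, on every star, a sample of at most $\beta K$ sites with $V_1\ge\rho^{-1}\max_{|\tau|\le K}V_1(\tau)$. Then Densest $k$-Subgraph can be approximated within $16\beta^2\rho$.*

**Proof:** Let the graph have $m\ge1$ edges, oriented arbitrarily, and let $k\ge2$. The centre is a uniform triple $(e,a,a')$, with $e$ an edge and $a,a'\in\{1,\dots,m\}$. One leaf equals $e$. The leaf of a vertex $v$ equals $a$ if $v$ is the tail of $e$, $a'$ if it is the head, and $0$ otherwise. Observing $e$ and a vertex set $S$ gives
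$$|E(S)|/m\le V_1\le(|E(S)|+1)/m .$$
With $K=k+1$, the algorithm thus yields $S$ with $|S|\le2\beta k$ and $|E(S)|+1\ge\mathrm{OPT}/\rho$. If $|S|>k$, a random $k$-subset of $S$ keeps at least a fraction $1/(8\beta^2)$ of these edges in expectation, and this step can be derandomised. Return the better of this subset and a set containing one edge. □

## 4 A UNIVERSAL SAMPLING ALGORITHM

### 4.1 The "fair greedy" algorithm

The *surprisal* of the true map after observing $\sigma$ is the random variable
$$h_\sigma=-\ln P(X|Y_\sigma).$$
The algorithm compares it with a *baseline* $b$, which is a moving average of earlier surprisals. The difference $b-h_\sigma$ measures what has recently been learnt on the outcome $(X,Y)$. It is valued through the concave function
$$\varphi(u)=\ln(1+u/2)\ \text{ for }u\ge0,\qquad\varphi(u)=u/2\ \text{ for }u<0 .$$
The parameters are
$$\eta=\frac\varepsilon9,\quad s=\ln\frac1\eta>2,\quad\theta=\frac{\eta^2}{200s},\quad\xi=\frac\theta{2n},\quad N=\left\lceil\frac{4\ln(1+J)}\eta\right\rceil .$$

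- Remove from $W$ the sites of cost greater than $K$. Set $\sigma=\emptyset$ and $b_1=h_\emptyset$.
- For $j=1,\dots,N$, perform the following *round*.
  - The gain of a site $i\in W\setminus\sigma$ is $\Delta_i=\mathbb E\big[\varphi(b_j-h_{\sigma\cup\{i\}})-\varphi(b_j-h_\sigma)\big]$. Estimate the gains within $\pm\xi$.
  - While some site has an estimated gain of at least $\theta\gamma_i/K+\xi$, add it to $\sigma$ and estimate the gains again.
  - Call the resulting sample $\sigma_j$, and set $b_{j+1}=(b_j+h_{\sigma_j})/2$.
- Return $\sigma_N$.

No real observation is made during planning. The baseline is a function of $(X,Y_\sigma)$, stored as the list of the earlier samples.

**Proposition 4 (Running time)** *With tractable inference, the algorithm can be run in polynomial time so that, with probability at least $1-2^{-n}$, all estimates are within $\xi$.*

**Proof:** At most $(N+n)n$ gains are estimated. Each involves at most $N+2$ surprisals, and $b_j$ is a convex combination of surprisals. Every surprisal satisfies $P(h_\sigma>\ln|\mathcal X|+r)\le e^{-r}$. Clipping it to $[0,H]$, with $H=\ln|\mathcal X|+\ln(8/\xi)$, therefore changes it by at most $\xi/8$ in $L^1$. Since $\varphi$ is $\frac12$-Lipschitz, clipping changes a gain by at most $\xi/4$.

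Simulate $(X,Y)$ and compute the clipped surprisals, with $\delta$ a small multiple of $\xi/(NH)$ in Definition 2. This adds a bias of at most $\xi/4$. The simulated values are bounded by $H$, so by Hoeffding's inequality polynomially many draws suffice. □

From now on we fix a run in which all estimates are within $\xi$. For the existence statement in Theorem 1, the exact gains can serve as estimates. The sets $\sigma_j$ are then deterministic, and probabilities refer to $(X,Y)$. Two properties hold:

- every added site has $\Delta_i\ge\theta\gamma_i/K$ when it is added;
- at the end of round $j$, every feasible $\tau$ satisfies
$$\sum_{i\in\tau\setminus\sigma_j}\Delta_i\le\theta+2n\xi=2\theta .\tag{2}$$

We write $u_j=b_j-h_{\sigma_j}$. Round $j+1$ starts with $b_{j+1}-h_{\sigma_j}=u_j/2$.

### 4.2 Likelihood ratios

Fix a sample $\sigma$. For $i\notin\sigma$, Bayes' rule gives $h_{\sigma\cup\{i\}}=h_\sigma-z_i$, where
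$$z_i=\ln\frac{P(Y_i|X_i)}{P(Y_i|Y_\sigma)} .$$
Given $(X,Y_\sigma)$, the $z_i$ are independent and
$$\mathbb E[e^{-z_i}\mid X,Y_\sigma]\le1 .\tag{3}$$
For a second sample $\tau$, let $\tau'=\tau\setminus\sigma$, and define
$$Q(y_{\tau'}|y_\sigma)=\prod_{i\in\tau'}P(y_i|y_\sigma),\qquad Z=\sum_{i\in\tau'}z_i=\ln\frac{P(Y_{\tau'}|X)}{Q(Y_{\tau'}|Y_\sigma)} .$$

**Proposition 5 (Exponential moments)**

*(i) If $\sigma\subseteq\sigma'$, then $\mathbb Ee^{h_{\sigma'}-h_\sigma}\le1$.*

*(ii) $\mathbb Ee^{-u_j}\le1$ for every $j$.*

*(iii) $\mathbb Ee^{h_\sigma-h_\tau-Z}\le1$.*

**Proof:** Part (i) follows by applying (3) one site at a time.

For (ii), the quantity $\mathbb Ee^{-(b-h_\sigma)}$ starts at 1. By (3), it does not increase when a site is added. By Jensen's inequality, it remains at most 1 when $b-h_\sigma$ is halved.

For (iii), the joint law is $P(y_\sigma)P(x|y_\sigma)P(y_{\tau'}|x)$, and
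$$e^{h_\sigma-h_\tau-Z}=\frac{P(X|Y_\tau)\,Q(Y_{\tau'}|Y_\sigma)}{P(X|Y_\sigma)\,P(Y_{\tau'}|X)} .$$
The expectation is a sum of terms $P(y_\sigma)Q(y_{\tau'}|y_\sigma)P(x|y_\tau)$. Summing first over $x$, then over $y_{\tau'}$ and $y_\sigma$, gives at most 1. □

We will use Markov's inequality in the following form. If $\mathbb Ee^{-u}\le1$, then for $r\ge0$,
$$P(u<-r)\le e^{-r}\quad\text{and}\quad\mathbb E(u_--r)_+\le e^{-r}.\tag{4}$$

### 4.3 A substitute for submodularity

Let $w=\varphi'+\varphi''$. Explicitly, $w(u)=1/2$ for $u<0$, and $w(u)=(1+u)/(2+u)^2$ for $u\ge0$. This function is positive and non-increasing. The function $e^uw(u)$ increases on each side of 0, and drops by a factor 2 at 0. Hence, for all real $u$ and $r$,
$$w(u+r)\le(1+2e^{-r})\,w(u).\tag{5}$$
Define
$$B_u(z)=\varphi(u+z)-\varphi(u)-\varphi'(u)(1-e^{-z}).$$
Since $e^aw(u+a)$ is the derivative in $a$ of $e^a\varphi'(u+a)$, we have
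$$B_u(z)=\int_0^zw(u+a)(1-e^{a-z})\,da,\qquad\varphi'(u)=\int_{-\infty}^0w(u+a)e^a\,da .\tag{6}$$
For the first identity, both sides vanish at $z=0$ and have derivative $\varphi'(u+z)-e^{-z}\varphi'(u)$. For either sign of $z$, both expressions in (6) are integrals of $w(u+\cdot)$ against a non-negative weight. Thus $B_u(z)$ is non-negative and non-increasing in $u$. It is also non-decreasing in $z$ on $z\ge0$.

**Proposition 6 (Approximate subadditivity)** *Let $z_1,\dots,z_k$ be independent, finitely supported real random variables with $\mathbb Ee^{-z_i}\le1$, and let $Z$ be their sum. For every real $u$,*
$$\mathbb EB_u(Z)\le3\sum_i\mathbb E\big[\varphi(u+z_i)-\varphi(u)\big].$$

**Proof:** For $z$ with $\mathbb Ee^{-z}\le1$, put
$$G(u,z)=\mathbb E[\varphi(u+z)-\varphi(u)]=\mathbb EB_u(z)+\varphi'(u)(1-\mathbb Ee^{-z}).$$
Both terms are non-negative. By (5) and (6), $G(u+r,z)\le(1+2e^{-r})G(u,z)$.

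Let $r_i=z_1+\dots+z_{i-1}$. This variable is independent of $z_i$ and satisfies $\mathbb Ee^{-r_i}\le1$. Telescoping gives
$$\mathbb EB_u(Z)\le G(u,Z)=\sum_i\mathbb E_{r_i}G(u+r_i,z_i)\le3\sum_iG(u,z_i).\qquad\square$$

### 4.4 Cost of the sample

**Proposition 7 (Cost)** $\;\gamma(\sigma_N)\le\dfrac{2K}\theta\Big(N\ln2+\ln\dfrac{2J}\theta\Big)$.

**Proof:** Let $\beta=\gamma(\sigma_N)/K$ and $u_0=0$. The gains of the sites added in round $j$ sum to $\mathbb E\varphi(u_j)-\mathbb E\varphi(u_{j-1}/2)$. Since $\varphi(u)-\varphi(u/2)\le\ln2$ for all $u$,
$$\theta\beta\le N\ln2+\mathbb E\varphi(u_N).$$
The baseline is an average of surprisals, each with mean at most $\mathbb Eh_\emptyset$. Hence $\mathbb Eu_N\le I(X;Y_{\sigma_N})$.

Every site of $\sigma_N$ costs at most $K$. Merging sites greedily partitions $\sigma_N$ into feasible samples, at most one of which costs $K/2$ or less. There are at most $2\beta+1$ parts. Mutual information is subadditive over conditionally independent observations, so $I(X;Y_{\sigma_N})\le(2\beta+1)J$.

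By (4), $\mathbb E(u_N)_+\le(2\beta+1)J+1$. Jensen's inequality then gives $\mathbb E\varphi(u_N)\le\ln((\beta+2)J)$. Finally, $\ln(\beta+2)\le\theta\beta/2+\ln(2/\theta)$, by the inequality $\ln y\le y-1$ and $\theta\le1$. Rearranging proves the claim. □

With our parameters, this is the cost bound of Theorem 1.

### 4.5 Comparison with a feasible sample

Fix a feasible $\tau$. Let $Z_j$ and $Q_j$ be the objects of Section 4.2 for $\sigma=\sigma_j$. Set
$$d_j=h_{\sigma_j}-h_\tau,\qquad\bar Z_j=\min\big((Z_j)_+,1\big).$$
The variable $d_j$ is the amount by which $\sigma_j$ lags behind $\tau$ on the current outcome.

The argument separates two cases. Where recent progress $u_j$ is small, $\tau$ has almost nothing left to reveal. Where it is large, it is at least comparable to the lag, so the lag shrinks geometrically until $\sigma_j$ is well ahead.

**Proposition 8 (End of a round)** *For every $j$:*

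*(i) the event $\mathcal T_j=\{d_j\le(u_j)_++2s\}$ has probability at least $1-2\eta$;*

*(ii) $\mathbb E\big[\bar Z_j\,\mathbf 1[u_j\le8s]\big]\le\eta$.*

**Proof:** Condition on $(X,Y_{\sigma_j})$, which determines $u_j$, and apply Proposition 6. Taking expectations and using (2) gives
$$\mathbb EB_{u_j}(Z_j)\le6\theta .\tag{7}$$

(i) If $z\ge u_++2$, then
$$B_u(z)\ge B_{u_+}(u_++2)\ge\ln2-\tfrac12>\tfrac16 .$$
By (7), $P(Z_j\ge(u_j)_++2)\le36\theta\le\eta$. By Proposition 5(iii), $P(d_j>Z_j+s)\le\eta$. Outside these two events, $\mathcal T_j$ holds, since $s>2$.

(ii) Let $u\le8s$ and $\bar z=\min(z_+,1)$. By (6),
$$B_u(z)\ge w(8s+1)\,(\bar z-1+e^{-\bar z})\ge\frac{\bar z^2}{3(8s+5)} .$$
So (7) gives $\mathbb E[\bar Z_j^2\,\mathbf 1[u_j\le8s]]\le18(8s+5)\theta\le\eta^2$. The Cauchy–Schwarz inequality concludes. □

**Proposition 9 (A good round)** *For some $j\le N$, the event $\mathcal F_j=\{u_j>8s,\ d_j>-2s\}$ has probability at most $6\eta$.*

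**Proof:** Let $v_j=b_j-h_\tau$. Then
$$v_j=u_j+d_j,\qquad v_{j+1}=v_j-u_j/2=d_j+u_j/2 .$$
We follow $\Lambda(v_j)$, where $\Lambda(v)=\ln\max(1,v/(2s))$. This function is non-negative, non-decreasing and $\frac1{2s}$-Lipschitz.

Initially, $\mathbb Ev_1=I(X;Y_\tau)\le J$, and $\mathbb Ee^{-v_1}\le1$ by Proposition 5(i). So $\mathbb E(v_1)_+\le J+1$, and Jensen's inequality gives $\mathbb E\Lambda(v_1)\le\ln(1+J)$.

*Increases.* If $u_j\ge0$, then $\Lambda$ does not increase at step $j$. If $u_j<0$ and $\mathcal T_j$ holds, then $v_{j+1}\le2s$, so $\Lambda(v_{j+1})=0$. In the remaining case the increase is at most $(u_j)_-/(4s)$. By (4) and Proposition 8(i), the expected increase is at most
$$\frac{s\,P(\mathcal T_j^c)+\mathbb E((u_j)_--s)_+}{4s}\le\frac{2s\eta+\eta}{4s}\le\frac{5\eta}8 .$$

*Decreases.* On $\mathcal F_j\cap\mathcal T_j$ we have $v_{j+1}>2s$ and $v_j\le2u_j+2s\le\frac94u_j$. Hence $v_{j+1}\le\frac79v_j$, and $\Lambda$ decreases by at least $\ln(9/7)>1/4$.

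Summing over the rounds,
$$\frac14\sum_{j=1}^NP(\mathcal F_j\cap\mathcal T_j)\le\ln(1+J)+\frac{5\eta N}8 .$$
By the choice of $N$, some $j$ has $P(\mathcal F_j\cap\mathcal T_j)\le\frac72\eta$. Adding $P(\mathcal T_j^c)\le2\eta$ proves the claim. □

The good round depends on $\tau$. This does not matter, because $\sigma_N$ contains every $\sigma_j$.

**Proof of Theorem 1:** Take $\sigma=\sigma_N$. Propositions 4 and 7 give the running time and the cost. Fix a feasible $\tau$, take $j$ from Proposition 9, and let $\tau'=\tau\setminus\sigma_j$.

(a) Let $L$ be an $M$-decoder for $\tau$. We build $L'$ from $Y_{\sigma_j}$ in three steps.

1. Draw fictitious outputs $\tilde Y_{\tau'}$ from $Q_j(\cdot|Y_{\sigma_j})$, and let $L_1=L(Y_{\tau\cap\sigma_j},\tilde Y_{\tau'})$.
2. Let $L_2=\{x:P(x|Y_{\sigma_j})\ge1/(\eta M)\}$. This set has at most $\eta M$ elements.
3. Return $L_1\cup L_2$ if it has at most $M$ elements, and a uniformly random $M$-subset of it otherwise.

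Given $(X,Y_{\sigma_j})$, the total variation distance between the laws of $Y_{\tau'}$ and $\tilde Y_{\tau'}$ is
$$\mathbb E\big[(1-e^{-Z_j})_+\mid X,Y_{\sigma_j}\big]\le\mathbb E\big[\bar Z_j\mid X,Y_{\sigma_j}\big].$$
Couple these two vectors optimally given $(X,Y_{\sigma_j})$, and use the same internal randomness for both calls to $L$. The coupling changes neither $\pi_L$ nor $\pi_{L'}$. Consider four exceptional events.

- $u_j\le8s$ and $\tilde Y_{\tau'}\ne Y_{\tau'}$. Its probability is at most $\eta$, by Proposition 8(ii).
- $\mathcal F_j$. Its probability is at most $6\eta$.
- $X\in L(Y_\tau)$ and $P(X|Y_\tau)<\eta/M$. Its probability is at most $\eta$, as $L$ lists at most $M$ maps.
- $X$ is discarded in step 3. Its probability is at most $\eta$, as $|L_1\cup L_2|\le(1+\eta)M$.

Suppose that none of them occurs and that $X\in L(Y_\tau)$. If $u_j\le8s$, then $L_1=L(Y_\tau)$ contains $X$. If $u_j>8s$, then $d_j\le-2s$, so
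$$P(X|Y_{\sigma_j})\ge\eta^{-2}P(X|Y_\tau)\ge1/(\eta M),$$
and $L_2$ contains $X$. In both cases $X\in L'$.

Thus $P(X\in L,\ X\notin L')\le9\eta=\varepsilon$. Since $(\pi_L(x)-\pi_{L'}(x))_+\le P(X\in L,\ X\notin L'\mid X=x)$, inequality (1) follows.

(b) If $d_j>s+1$, then one of three events occurs: $\mathcal F_j$, or $\{u_j\le8s,\ Z_j>1\}$, or $\{d_j>Z_j+s\}$. By Propositions 9, 8(ii) and 5(iii), their probabilities are at most $6\eta$, $\eta$ and $\eta$. By Proposition 5(i), $h_{\sigma_N}\le h_{\sigma_j}+s$ except with probability $\eta$.

So $h_{\sigma_N}\le h_\tau+2s+1$ with probability at least $1-\varepsilon$. Finally, $e^{-2s-1}=\varepsilon^2/(81e)\ge\varepsilon^2/250$. □

## 5 COMPARISON WITH THE USUAL GREEDY RULES

Two examples show that the usual rules have no guarantee of this kind, even for $M=1$. Both are stars with a centre $X_0$ and two kinds of noiseless leaves of unit cost. An *indicator* equals $\mathbf 1[X_0=i]$ for some $i\ge1$. The *coins* are independent fair bits when $X_0=0$, and all equal 0 otherwise.

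**Greedy on the MPE score [18].** Let $X_0=0$ with probability $0.9$, and let it be uniform on $\{1,\dots,D\}$ otherwise. Take $D$ indicators and $K=\lceil\log_2(10D)\rceil$ coins. The coins alone achieve $V_1\ge0.9$.

Suppose that only indicators have been chosen, and that at least two remain. A further indicator gains $0.1/D$, whereas a coin gains only $0.9\cdot2^{-K}$. The rule therefore starts with $D-1=\Omega(2^K)$ indicators, after which $V_1=0.1$.

**Greedy on the entropy [13].** Let $X_0=0$ with probability $0.1$, and let it be uniform on $\{1,\dots,100\}$ otherwise. Take 100 indicators and $D$ coins. The indicators alone achieve $V_1\ge0.9$.

Each new coin reduces the entropy by at least $0.1\ln2>0.069$. An indicator reduces it by at most its own entropy, which is below $0.052$. The rule therefore starts with all $D$ coins, after which $V_1\le0.109$. Here $K=100$, and $D$ is arbitrarily large.

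For any fixed $\varepsilon$, the fair greedy algorithm reaches $V_1\ge0.9-\varepsilon$ on both examples with $O_\varepsilon(K\log K)$ sites.

## 6 CONCLUDING REMARKS, RELATED AND FUTURE WORK

When inference is tractable, non-adaptive sampling for the MPE criterion can be solved up to an additive $\varepsilon$ with a logarithmic increase of the budget. The same sample serves every list size, every reward in $[0,1]$ and, with a proportionally larger error, every prior bounded by a constant multiple of the model. For fixed small $\varepsilon$, the order of the increase is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Krause and Guestrin [13] obtained greedy guarantees for the average information, which is submodular for conditionally independent observations. They also showed that exact optimisation of the value of information is hard on polytrees [14]. For an explicit list of $m$ hypotheses, noiseless identification has a $(1+\ln m)$-approximation [1], and misclassification penalties are treated through weak submodularity in [2]. The guarantees of [4, 5, 9] for noisy tests apply against adaptive policies, which ours does not. Their ratios are, however, at least logarithmic in $m$, and depend on a noise or separation parameter. In an HMRF, $\ln m$ is typically proportional to the number of sites, so such ratios are no better than that of observing everything. Examples defeating greedy rules, in the spirit of Section 5, appear in [5]. We know of no earlier algorithm that is competitive for all list sizes, or map by map.

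Several ideas come from elsewhere. Definition 4 is modelled on Le Cam's deficiency [16]. Proposition 5 uses the standard argument for the competitive optimality of codes [6]. Weighting a gain by the inverse of a moving average of past gains is the principle of proportional-fair scheduling [15]. Theorem 1(b) resembles approximate stability in committee selection, with outcomes as voters. In that field, existence is known for arbitrary monotone preferences [11], and logarithmic welfare gives efficient approximate cores for additive and submodular utilities [8, 17]. The surprisal on a given outcome is neither monotone nor submodular in the sample, and we must match a competitor's information up to an additive constant rather than a constant factor. Propositions 6 and 9 address these two obstacles.

The result has limits. When the optimal MPE value is below $\varepsilon$, the case $M=1$ says nothing, and the content lies in larger lists and in Theorem 1(b). Dominance cannot extend to all decision problems: with independent fair bits, a sample that is good for guessing each single bit must contain every site. Nor can it extend to adaptive competitors: binary search locates one change point among $2^K$ with $K$ observations, which a fixed sample of polynomial size cannot do with constant probability. Two questions remain open. One is the optimal dependence on $\varepsilon$. The other is whether, for attractive binary fields, MPE computations by minimum cuts can replace the posterior probabilities that the algorithm needs.

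## REFERENCES

[1] P. Berman, B. DasGupta, and M.-Y. Kao, 'Tight approximability results for test set problems in bioinformatics', *Journal of Computer and System Sciences*, **71**(2), 145–162, (2005).

[2] J. Bhargav, M. Ghasemi, and S. Sundaram, 'Submodular information selection for hypothesis testing with misclassification penalties', arXiv:2405.10930, (2024).

[3] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan, 'Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph', in *Proc. STOC*, (2010).

[4] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, 'Sequential information maximization: when is greedy near-optimal?', in *Proc. COLT*, (2015).

[5] Y. Chen, S. H. Hassani, and A. Krause, 'Near-optimal Bayesian active learning with correlated and noisy tests', in *Proc. AISTATS*, (2017). arXiv:1605.07334.

[6] T. M. Cover, 'On the competitive optimality of Huffman codes', *IEEE Transactions on Information Theory*, **37**(1), 172–174, (1991).

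[7] I. Dinur and D. Steurer, 'Analytical approach to parallel repetition', in *Proc. STOC*, (2014). arXiv:1305.1979.

[8] B. Fain, K. Munagala, and N. Shah, 'Fair allocation of indivisible public goods', in *Proc. ACM EC*, (2018).

[9] K. Gan, S. Jia, and A. Li, 'Greedy approximation algorithms for active sequential hypothesis testing', in *Proc. NeurIPS*, (2021). arXiv:2103.04250.

[10] M. Jerrum, L. Valiant, and V. Vazirani, 'Random generation of combinatorial structures from a uniform distribution', *Theoretical Computer Science*, **43**, 169–188, (1986).

[11] Z. Jiang, K. Munagala, and K. Wang, 'Approximately stable committee selection', in *Proc. STOC*, (2020).

[12] D. Koller and N. Friedman, *Probabilistic Graphical Models: Principles and Techniques*, MIT Press, 2009.

[13] A. Krause and C. Guestrin, 'Near-optimal nonmyopic value of information in graphical models', in *Proc. UAI*, (2005).

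[14] A. Krause and C. Guestrin, 'Optimal value of information in graphical models', *Journal of Artificial Intelligence Research*, **35**, 557–591, (2009).

[15] H. J. Kushner and P. A. Whiting, 'Convergence of proportional-fair sharing algorithms under general conditions', *IEEE Transactions on Wireless Communications*, **3**(4), 1250–1259, (2004).

[16] L. Le Cam, 'Sufficiency and approximate sufficiency', *Annals of Mathematical Statistics*, **35**(4), 1419–1455, (1964).

[17] K. Munagala, Y. Shen, K. Wang, and Z. Wang, 'Approximate core for committee selection via multilinear extension and market clearing', in *Proc. SODA*, (2022).

[18] N. Peyrard, R. Sabbadin, and U. Farrokh Niaz, 'Decision-theoretic optimal sampling in hidden Markov random fields', in *Proc. ECAI*, pp. 687–692, IOS Press, (2010).
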